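\documentclass[12pt]{amsart}
\usepackage[a4paper]{geometry}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[proposition]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\f}{\mathbf{f}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\DeclareMathOperator{\id}{I}
\DeclareMathOperator{\Ai}{Ai}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\Ran}{Ran}

\begin{document}
\title[Optimal time and null-controllability of infinite systems]{On the optimal time and null-controllability of infinite triangular Toeplitz systems of linear differential equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

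\begin{abstract}
We study the system $\dot y_n=\lambda y_n+y_{n+1}+f_n$ in $\ell^2$ with controls of $L^2$ norm at most $\rho$. For every real $\lambda$ we find the time-optimal control and the null-controllable set, which is all of $\ell^2$ exactly when $\lambda<1$. The main result concerns the unstable range $|\lambda|<1$. If $2(1+\lambda)R^2>\rho^2$, then the least time in which all states of norm at most $R$ supported on the first $N$ coordinates can be steered to zero is $N/v+\sigma N^{1/3}+o(N^{1/3})$. Here $v=(\arccos\lambda-\sqrt{1-\lambda^2})/\pi$, and $\sigma$ is determined by the largest eigenvalue of the Airy kernel. For any real upper triangular Toeplitz matrix with summable rows we show that global null-controllability is equivalent to the divergence of a logarithmic integral. If the real part of the symbol changes sign, we also find the leading term of the optimal time for all but countably many $R$ above an explicit threshold.
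\end{abstract}
\maketitle

\section{Statement of the problem}\label{sec:problem}

An infinite system of linear ODEs with a limited supply of control energy can behave quite differently from its finite sections. Azamov, Ibragimov, Mamayusupov and Ruziboev \cite{AIMR} studied this for an infinite Jordan block with $\lambda\in\RR$ on the diagonal, which is asymptotically stable only for $\lambda\le-1$. Their main theorem gives local null-controllability for all $\lambda$ and global null-controllability for $\lambda\le-1$. For $\lambda<-1$ it also gives a transfer time proportional to the fourth power of the norm of the initial state. They ask whether their controls are optimal, and what happens for more general operators. Time-optimal controls were later obtained in \cite{RMIK} for stable block diagonal systems with blocks of bounded size.

By linearity, global null-controllability under an energy constraint is the same as null-controllability with vanishing energy. Priola and Zabczyk \cite{PZ} characterized this property through an algebraic Riccati equation; see \cite{vN, PPZ} for extensions. Under a spectral decomposition hypothesis, a null-controllable system has the property if and only if its spectrum lies in the closed left half-plane. This hypothesis fails for the infinite Jordan block with $|\lambda|<1$. Moreover, these criteria do not say how long the transfer takes.

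The purpose of this paper is to find the transfer time, above all in the unstable range. We show that the time is governed by the length of the initial state, and we compute the first two terms of its asymptotics. The results are stated below. Section \ref{sec:control} deals with null-controllability, Section \ref{sec:time} with the optimal time, and Section \ref{sec:disc} with examples and open questions.

Let $\ell^2$ be the space of real square summable sequences $\y=(y_1,y_2,\dots)$, and let $E\y=(y_2,y_3,\dots)$. For a bounded analytic function $F(z)=\sum_{k\ge0}\widehat F(k)z^k$ on the unit disc with real coefficients, put $[F(E)\y]_n=\sum_{k\ge0}\widehat F(k)y_{n+k}$. We consider
\begin{equation}\label{eq:sys}
\dot\y=A\y+\f,\qquad \y(0)=\y_0\in\ell^2,
\end{equation}
where, throughout the paper,
\begin{equation}\label{eq:A}
A=a(E),\qquad a(z)=\sum_{k\ge0}a_kz^k,\qquad a_k\in\RR,\qquad \sum_{k\ge0}|a_k|<\infty .
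\end{equation}
The system of \cite{AIMR} is the case $A=\lambda\id+E$.

Fix $\rho>0$. A control $\f\in L^2([0,\tau],\ell^2)$ is \textit{admissible} if $\|\f\|_{L^2}\le\rho$. The system is \textit{null-controllable from $\y_0$} if $\y(\tau)=0$ for some $\tau>0$ and some admissible control. It is \textit{locally} null-controllable if this holds for all $\y_0$ near $0$, and \textit{globally} null-controllable if this holds for all $\y_0$. Let $J_\tau(\y_0)$ be the least $L^2$ norm of a control with $\y(\tau)=0$. The \textit{optimal time} is
\[
T(\y_0)=\inf\{\tau>0\mid J_\tau(\y_0)\le\rho\}\in[0,\infty].
\]
Let $P_N$ be the projection onto the first $N$ coordinates, and $P_\infty=\id$. For $R>0$ put
\[
T_N(R)=\sup\{T(\y_0)\mid \y_0=P_N\y_0,\ \|\y_0\|_2\le R\},\qquad N\in\NN\cup\{\infty\}.
\]
Only the initial state is truncated here. The control may act on all coordinates.

We write $dm=d\theta/2\pi$ on $[-\pi,\pi]$, and denote the Schwarz integral of an integrable function $u$ by
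\[
\cS[u](z)=\int\frac{e^{i\varphi}+z}{e^{i\varphi}-z}\,u(\varphi)\,dm(\varphi),\qquad |z|<1 .
\]
Define $x(\theta)=\re a(e^{i\theta})$ and
\[
\psi_\tau(s)=\Big(\int_0^\tau e^{-2ts}dt\Big)^{-1}=\frac{2s}{1-e^{-2\tau s}},\qquad
g_\tau=\exp\big(\tfrac12\cS[\log\psi_\tau(x)]\big).
\]
Our starting point combines the Gramian method of \cite{AIMR, RMIK} with the classical factorization of a positive Toeplitz operator (see \cite{BS}).

\begin{proposition}\label{prop:cost}
We have $J_\tau(\y_0)=\|g_\tau(E)\y_0\|_2$. If $\y_0\neq0$ and $T(\y_0)<\infty$, then $T(\y_0)$ is the only root $\tau$ of the equation $\|g_\tau(E)\y_0\|_2=\rho$. For this $\tau$ the unique time-optimal control is
\begin{equation}\label{eq:f0}
\f_0(t)=-e^{-tA^*}g_\tau(E)^*g_\tau(E)\y_0,\qquad 0\le t\le\tau.
\end{equation}
\end{proposition}

For $|\lambda|<1$ we use the constants
\[
v=\frac{\arccos\lambda-\sqrt{1-\lambda^2}}{\pi},\qquad
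\beta=\frac{(1-\lambda)^{3/2}}{2\pi(1+\lambda)^{1/2}}-\frac v2 .
\]
Both are positive by Lemma \ref{lem:h}. Let $\Gamma_s$ be the integral operator on $L^2(0,\infty)$ with kernel $\Ai(s+r+t)$, where $\Ai$ is the Airy function, and let $\Lambda(s)=\|\Gamma_s\|^2$. This is the largest eigenvalue of the Airy kernel of \cite{TW} on $(s,\infty)$. By Lemma \ref{lem:Lambda}, $\Lambda$ is a decreasing bijection of $\RR$ onto $(0,1)$.

We can now state the main result.

\begin{theorem}\label{main}
Let $A=\lambda\id+E$, $R>0$ and $q=2(1+\lambda)R^2/\rho^2$.
\begin{itemize}
\item[(i)] System \eqref{eq:sys} is globally null-controllable if and only if $\lambda<1$. For $\lambda\ge1$ it is null-controllable from $\y_0$ if and only if
\[
\|\mu\y_0+E\y_0\|_2^2<\mu\rho^2,\qquad \mu=\lambda+\sqrt{\lambda^2-1}.
\]
\item[(ii)] If $q\ge1$, then $T_\infty(R)=\infty$. If $q<1$, in particular if $\lambda\le-1$, then
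\[
T_\infty(R)=-\frac{\log(1-q)}{2(1+\lambda)}\quad(\lambda\ne-1),\qquad T_\infty(R)=\frac{R^2}{\rho^2}\quad(\lambda=-1).
\]
\item[(iii)] Let $|\lambda|<1$ and $\y_0\in\ell^2$. If $N\ge1$ and $\|E^N\y_0\|_2\le\rho/6$, then
\[
T(\y_0)\le \frac Nv+C\big(N^{1/3}\eta^{2/3}+\eta\big),\qquad \eta=\log\Big(2+\frac{6\|\y_0\|_2}{\rho}\Big),
\]
where $C$ depends only on $\lambda$.
\item[(iv)] Let $|\lambda|<1$, and let $N\to\infty$ with $\lambda,R,\rho$ fixed. If $q>1$, then
\[
T_N(R)=\frac Nv+\frac{\Lambda^{-1}(1/q)}{v}\Big(\frac{\beta N}{v}\Big)^{1/3}+o(N^{1/3}).
\]
If $q=1$, then $T_N(R)=(1+\lambda)^{-1}\log N+O(1)$.
\end{itemize}
\end{theorem}

The criterion and the linear growth of the time extend to the class \eqref{eq:A}. Put $x_+=\max(x,0)$, $u=\max(-x,0)$, $\Omega=\{\theta\mid x(\theta)>0\}$ and
\[
V(\theta)=\int\frac{u(\varphi)}{1-\cos(\varphi-\theta)}\,dm(\varphi),\qquad\theta\in\Omega .
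\]

\begin{theorem}\label{general}
Let $A$ be as in \eqref{eq:A}.
\begin{itemize}
\item[(i)] System \eqref{eq:sys} is globally null-controllable if and only if
\begin{equation}\label{eq:szego}
\int\log x_+\,dm=-\infty .
\end{equation}
If \eqref{eq:szego} fails, the system is null-controllable from $\y_0$ if and only if $\|g_\infty(E)\y_0\|_2<\rho$, where $g_\infty=\exp(\frac12\cS[\log 2x])$.
\item[(ii)] Let $\gamma=\rho^2/(2R^2)$, and suppose that $\min x<0$ and $\gamma<\max x$. Put $v_-=\min_{\{x\ge\gamma\}}V$ and $v_+=\inf_{\{x>\gamma\}}V$. Then $0<v_-\le v_+<\infty$ and
\[
\frac1{v_+}\le\liminf_{N\to\infty}\frac{T_N(R)}N\le\limsup_{N\to\infty}\frac{T_N(R)}N\le\frac1{v_-}.
\]
Moreover, $v_-=v_+$ for all but countably many such $R$.
\item[(iii)] Let $B$ be a bounded operator from a real Hilbert space to $\ell^2$, and suppose that $\dot\y=A\y+B\f$ is locally null-controllable. Then this system is globally null-controllable if and only if \eqref{eq:szego} holds. There are $M,\tau_0>0$ such that its times $T_N^B$, defined like $T_N$, satisfy
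\[
T_N(R/\|B\|)\le T_N^B(R)\le T_N(MR)+\tau_0\qquad\text{for all }N,R.
\]
\end{itemize}
\end{theorem}

For $\lambda<-1$, Theorem \ref{main}(ii) replaces the bound $\|\y_0\|_2^4/(\kappa\rho^4)$ of \cite{AIMR} by the best possible bound in terms of the norm, which grows logarithmically. (It also shows that the quartic bound requires $\|\y_0\|_2/\rho$ to be bounded away from $0$.) For $|\lambda|<1$ the time $T_N(R)$ is bounded, logarithmic or linear in $N$ according as $q<1$, $q=1$ or $q>1$. By (iv), neither the constant $1/v$ nor the power $N^{1/3}$ in (iii) can be lowered.

To our recollection, shift operators appear among the examples of \cite{PZ}, and we claim no novelty for the threshold $\lambda=1$ by itself. The principal new results are Theorem \ref{main}(iii),(iv) and Theorem \ref{general}.

\section{Null-controllability}\label{sec:control}

We identify $\y$ with the function $\sum_{n\ge1}y_nz^{n-1}$ in the Hardy space $H^2\subset L^2(dm)$, where $z=e^{i\theta}$. A real matrix has the same norm on the real and on the complex $\ell^2$, so we may use complex test functions. The operator $F(E)$ is the adjoint of the operator $M_F$ of multiplication by $F$ on $H^2$. Hence $\|F(E)\|=\|F\|_\infty$, and $F(E)\y$ is the orthogonal projection of $\overline F\y$ onto $H^2$. We regard $P_N$ as the orthogonal projection of $L^2(dm)$ onto the polynomials of degree less than $N$.

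We use two standard facts on outer functions \cite[Chapter II]{Gar}. If $w\ge0$ is bounded and $\log w$ is integrable, then $\exp\cS[\log w]$ is a bounded analytic function whose modulus on the circle is $w$ almost everywhere. If a polynomial $p$ has no zeros in the open disc and $p(0)>0$, then $p=\exp\cS[\log|p|]$. In particular, $g_\tau$ and $1/g_\tau$ are bounded, and $|g_\tau|^2=\psi_\tau(x)$ on the circle. The coefficients of $g_\tau$ are real because $x$ is even.

\begin{proof}[Proof of Proposition \ref{prop:cost}]
Let $\cL_\tau\f=\int_0^\tau e^{-tA}\f(t)dt$. Then $\y(\tau)=0$ if and only if $\cL_\tau\f=-\y_0$. Since $A^*=M_a$, the Gramian $W(\tau)=\cL_\tau\cL_\tau^*=\int_0^\tau e^{-tA}e^{-tA^*}dt$ satisfies
\[
\langle W(\tau)\phi,\phi\rangle=\int_0^\tau\!\!\int e^{-2tx}|\phi|^2dm\,dt=\|\phi/g_\tau\|_2^2,\qquad\phi\in H^2 .
\]
Thus $W(\tau)=M_{1/g_\tau}^*M_{1/g_\tau}$ and $W(\tau)^{-1}=g_\tau(E)^*g_\tau(E)$. The control \eqref{eq:f0} equals $-\cL_\tau^*W(\tau)^{-1}\y_0$. It solves $\cL_\tau\f=-\y_0$ and is orthogonal to $\ker\cL_\tau$, so it is the unique solution of least norm. Therefore
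\[
J_\tau(\y_0)^2=\langle W(\tau)^{-1}\y_0,\y_0\rangle=\|g_\tau(E)\y_0\|_2^2 .
\]
If $\y_0\ne0$, this function of $\tau$ has derivative $-\|e^{-\tau A^*}W(\tau)^{-1}\y_0\|_2^2<0$. It is at least $\|\y_0\|_2^2/\|W(\tau)\|$, which tends to $\infty$ as $\tau\to0$. The remaining assertions follow.
\end{proof}

The proof shows that, for $\tau>0$, the inequalities $T(\y_0)\le\tau$ and $J_\tau(\y_0)\le\rho$ are equivalent. Hence
\begin{equation}\label{eq:K}
T_N(R)\le\tau\iff K_N(\tau)\le\frac\rho R,\qquad K_N(\tau):=\|g_\tau(E)P_N\|=\|P_NM_{g_\tau}\|.
\end{equation}

\begin{proof}[Proof of Theorem \ref{general}(i)]
As $\tau\to\infty$, $\psi_\tau(x)$ decreases to $2x_+$. If \eqref{eq:szego} fails, then $g_\tau\to g_\infty$ at each point of the disc by dominated convergence. If \eqref{eq:szego} holds, then $\log|g_\tau(z)|^2$, which is the Poisson integral of $\log\psi_\tau(x)$, tends to $-\infty$ by monotone convergence. In that case we put $g_\infty=0$.

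The functions $g_\tau$, $\tau\ge1$, are uniformly bounded, so in both cases $\widehat g_\tau(k)\to\widehat g_\infty(k)$ for each $k$. Hence $g_\tau(E)\y_0\to g_\infty(E)\y_0$ for finitely supported $\y_0$, and by density for all $\y_0$. So for $\y_0\neq0$ the cost $J_\tau(\y_0)$ decreases strictly to $\|g_\infty(E)\y_0\|_2$. The null-controllable set is therefore $\{\y_0\mid\|g_\infty(E)\y_0\|_2<\rho\}$. It equals $\ell^2$ if and only if $g_\infty=0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(i),(ii)]
Here $x=\lambda+\cos\theta$. If $\lambda<1$, then $x_+$ vanishes on an arc and \eqref{eq:szego} holds. If $\lambda\ge1$, then $\mu\ge1$ and $2x=|\mu+e^{i\theta}|^2/\mu$, so $g_\infty(z)=(\mu+z)/\sqrt\mu$. This proves (i).

Since $\psi_\tau$ is increasing, $K_\infty(\tau)^2=\|g_\tau\|_\infty^2=\psi_\tau(1+\lambda)$. By \eqref{eq:K}, $T_\infty(R)\le\tau$ if and only if $\int_0^\tau e^{-2(1+\lambda)t}dt\ge R^2/\rho^2$. Solving for $\tau$ gives (ii).
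\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(iii)]
We mark the objects of the system $\dot\y=A\y+B\f$ by a superscript $B$. By local null-controllability and scaling, the sets $\{\cL^B_j\f\mid\|\f\|_{L^2}\le j\}$, $j\in\NN$, cover $\ell^2$. They are convex, symmetric and weakly compact, hence closed. By Baire's theorem one of them contains a ball centred at $0$. So there are $\tau_0,c>0$ such that $\int_0^{\tau_0}\|B^*e^{-tA^*}\phi\|^2dt\ge c\|\phi\|_2^2$ for all $\phi$. Applying this to $e^{-sA^*}\phi$, we get
\[
\tau_0\langle W^B(\tau+\tau_0)\phi,\phi\rangle\ge\int_0^\tau\!\!\int_s^{s+\tau_0}\|B^*e^{-tA^*}\phi\|^2dt\,ds\ge c\langle W(\tau)\phi,\phi\rangle .
\]
Passing to inverses gives $J^B_{\tau+\tau_0}\le MJ_\tau$ with $M=\sqrt{\tau_0/c}$. Conversely, $B\f$ is a control for \eqref{eq:sys}, so $J_\tau\le\|B\|J_\tau^B$. These two inequalities give the bounds on $T_N^B$. They also show that $J^B_\tau(\y_0)\to0$ for all $\y_0$ if and only if $J_\tau(\y_0)\to0$ for all $\y_0$. By scaling, these conditions express the global null-controllability of the two systems.
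\end{proof}

\section{Optimal time}\label{sec:time}

We first separate the exponential part of $g_\tau$. Since $\psi_\tau(x)=e^{-2\tau u}\psi_\tau(|x|)$, we have
\begin{equation}\label{eq:split}
g_\tau=k_\tau e^{-\tau h},\qquad h=\cS[u],\qquad k_\tau=\exp\big(\tfrac12\cS[\log\psi_\tau(|x|)]\big).
\end{equation}
Here $\re h\ge0$. The inequalities $\max(s,1)\le s/(1-e^{-s})\le s+1$, $s\ge0$, give
\begin{equation}\label{eq:kbound}
\max(2|x|,1/\tau)\le|k_\tau|^2\le2|x|+1/\tau\quad\text{a.e. on the circle.}
\end{equation}
As $u=0$ on the open set $\Omega$, the function $h$ continues analytically across the corresponding arcs. For complex $\omega$ near $\Omega$,
\begin{equation}\label{eq:Phi}
h(e^{i\omega})=-i\Phi(\omega),\qquad\Phi(\omega)=\int u(\varphi)\cot\frac{\varphi-\omega}2\,dm(\varphi),\qquad\Phi'=V .
\end{equation}
The function $\Phi$ is real on $\Omega$.

\subsection{The leading term}

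\begin{lemma}\label{lem:phase}
Let $\chi$ be a smooth function on the circle with support in $\Omega$. Let $b,c>0$ and $F_N=\chi e^{icN\Phi}$. If $cV>b$ on the support of $\chi$, then the Fourier coefficients of $F_N$ satisfy
\[
|\widehat F_N(n)|\le C(N+|n|)^{-2}
\]
for all $n\le bN$, with $C$ independent of $n$ and $N$. If $cV<b$ on the support of $\chi$, the same holds for all $n\ge bN$.
\end{lemma}

\begin{proof}
Let $p(\theta)=cN\Phi(\theta)-n\theta$. In both cases there are $\eps,\eps'>0$ such that $|p'|\ge\eps N+|n-bN|\ge\eps'(N+|n|)$ on the support of $\chi$. There we also have $p'',p'''=O(N)$. Two integrations by parts give
\[
\widehat F_N(n)=-\int\Big(\frac1{p'}\Big(\frac{\chi}{p'}\Big)'\Big)'e^{ip}\,dm=O\big((N+|n|)^{-2}\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{general}(ii)]
Since $u\not\equiv0$, the function $V$ is positive and continuous on $\Omega$. Hence $0<v_-\le v_+<\infty$. As a function of $\gamma$, $v_-$ is nondecreasing and $v_+$ is its right limit. So they differ for at most countably many $\gamma$.

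\textbf{Upper bound.} Let $c>1/v_-$ and $\tau=cN$. By compactness there is $\gamma'\in(0,\gamma)$ such that $\{x\ge\gamma'\}$ lies in the open set $\{\theta\in\Omega\mid cV>1\}$. Choose a smooth $\chi$ supported in this open set, with $0\le\chi\le1$ and $\chi=1$ on $\{x\ge\gamma'\}$. For $\phi\in H^2$ with $\|\phi\|_2=1$, \eqref{eq:split} and \eqref{eq:Phi} give
\[
g_\tau\phi=(1-\chi)g_\tau\phi+F_Nk_\tau\phi .
\]
The first term has norm at most $\psi_\tau(\gamma')^{1/2}$. Since $k_\tau\phi\in H^2$, only the coefficients $\widehat F_N(n)$ with $n<N$ contribute to $P_N(F_Nk_\tau\phi)$. By \eqref{eq:kbound} and Lemma \ref{lem:phase} with $b=1$,
\[
\|P_N(F_Nk_\tau\phi)\|_2\le\|k_\tau\|_\infty\sum_{n<N}|\widehat F_N(n)|=O(1/N).
\]
Thus $\limsup K_N(cN)\le\sqrt{2\gamma'}<\rho/R$. By \eqref{eq:K}, $T_N(R)\le cN$ for large $N$.

\textbf{Lower bound.} Let $0<c<1/v_+$ and $\tau=cN$. There are $\gamma'>\gamma$, $b\in(0,1)$ and a smooth $\chi$ with $\|\chi\|_2=1$ such that $x\ge\gamma'$ and $cV<b$ on the support of $\chi$. Let $j=\lfloor(1-b)N\rfloor$, and let $\chi_N$ be the projection of $z^j\chi$ onto $H^2$. As $\chi$ is smooth, $\|\chi_N-z^j\chi\|_2=O(1/N)$. Put $\phi=\chi_N/k_\tau\in H^2$. By \eqref{eq:kbound},
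\[
\|\phi\|_2\le(2\gamma')^{-1/2}+O(\sqrt\tau/N)=(2\gamma')^{-1/2}+o(1).
\]
On the other hand, $g_\tau\phi=e^{-\tau h}\chi_N=z^jF_N+O(1/N)$ in $L^2$, and $\|z^jF_N\|_2=1$. Since $N-j\ge bN$, Lemma \ref{lem:phase} shows that the part of $z^jF_N$ with frequencies at least $N$ tends to $0$ in $L^2$. The function $g_\tau\phi$ has no negative frequencies, so $\|P_N(g_\tau\phi)\|_2\to1$. Hence $\liminf K_N(cN)\ge\sqrt{2\gamma'}>\rho/R$, and $T_N(R)>cN$ for large $N$.
\end{proof}

\subsection{The Jordan block}

In this subsection $A=\lambda\id+E$ and $|\lambda|<1$. Thus $\Omega=(-\alpha,\alpha)$ with $\alpha=\arccos(-\lambda)$. By \eqref{eq:split} and \eqref{eq:kbound},
\begin{equation}\label{eq:three}
\|g_\tau\|_\infty\le\|k_\tau\|_\infty\le3\qquad\text{for }\tau\ge1 .
\end{equation}

\begin{lemma}\label{lem:h}
We have $0<v<1$, $\beta>0$ and $\Phi(\omega)=v\omega+\beta\omega^3/3+O(\omega^5)$ as $\omega\to0$. There are $\delta_0,c_0>0$ such that
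\begin{equation}\label{eq:reh}
\re h(e^{-\delta+i\theta})\ge v\delta-\beta\delta^3+c_0\delta\theta^2\qquad\text{for }0<\delta\le\delta_0,\ |\theta|\le\pi .
\end{equation}
\end{lemma}

\begin{proof}
Let $D(\varphi)=1-\cos\varphi$ and $p=\cot(\alpha/2)=\sqrt{(1-\lambda)/(1+\lambda)}$. On $[\alpha,\pi]$ we have $u=D-(1+\lambda)$ and $(1/D)''=(3-D)/D^2>0$. Also
\[
\int_\alpha^\pi\frac{d\varphi}{D}=p,\qquad\int_\alpha^\pi\frac{d\varphi}{D^2}=\frac p2+\frac{p^3}6 .
\]
Hence
\begin{align*}
V(0)&=\frac1\pi\int_\alpha^\pi\frac uD\,d\varphi=\frac{\pi-\alpha-(1+\lambda)p}\pi=v,\\
V''(0)&=\frac1\pi\int_\alpha^\pi\frac{u(3-D)}{D^2}\,d\varphi=\frac{(1-\lambda)p}\pi-v=2\beta .
\end{align*}
Both integrals are positive, and clearly $v<1$. The expansion of $\Phi$ follows because $\Phi$ is odd.

Choose $\delta_0\in(0,\alpha)$ so small that $\re V(\theta+is)\ge v+\frac12\beta\theta^2-3\beta s^2$ for $|\theta|,|s|\le\delta_0$. For $|\theta|\le\delta_0$ and $0<\delta\le\delta_0$, \eqref{eq:Phi} gives
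\begin{equation}\label{eq:local}
\re h(e^{-\delta+i\theta})=\im\Phi(\theta+i\delta)=\int_0^\delta\re V(\theta+is)\,ds\ge v\delta-\beta\delta^3+\tfrac12\beta\delta\theta^2 .
\end{equation}
Let $\Pi(\theta)=\sinh\delta/(\cosh\delta-\cos\theta)$ be the Poisson kernel. The function $\re h(e^{-\delta+i\theta})$ is the convolution of $\Pi$ with $u$. It is even in $\theta$, and for $0\le\theta\le\pi$ its derivative is
\[
\frac1{2\pi}\int_\alpha^\pi\big(\Pi(\theta-\varphi)-\Pi(\theta+\varphi)\big)\sin\varphi\,d\varphi\ge0,
\]
because $\cos(\theta-\varphi)\ge\cos(\theta+\varphi)$. So for $\delta_0\le|\theta|\le\pi$ it is at least its value at $\delta_0$. Together with \eqref{eq:local}, this proves \eqref{eq:reh} with $c_0=\beta\delta_0^2/(2\pi^2)$.
\end{proof}

Recall that the Airy function has Fourier transform $e^{i\xi^3/3}$, and that
\begin{equation}\label{eq:Ai}
\Ai(s)=\frac1{2\pi}\int_\RR e^{i\zeta^3/3+is\zeta}\,d\xi,\qquad\zeta=\xi+i,\quad s\in\mathbb C .
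\end{equation}
Since $|e^{i\zeta^3/3}|=e^{1/3-\xi^2}$, this gives
\begin{equation}\label{eq:Aibound}
|\Ai(r+t)|\le Ce^{-t},\qquad t\in\RR,
\end{equation}
uniformly for $r$ in a compact subset of $\mathbb C$.

\begin{lemma}\label{lem:Lambda}
The function $\Lambda$ is continuous and strictly decreasing, with limits $1$ at $-\infty$ and $0$ at $+\infty$.
\end{lemma}

\begin{proof}
By \eqref{eq:Aibound}, $\Gamma_s$ is a Hilbert--Schmidt operator, depends continuously on $s$ in the Hilbert--Schmidt norm, and tends to $0$ as $s\to+\infty$.

The operator $U\phi(r)=\int_\RR\Ai(r+t)\phi(t)dt$ is a reflection followed by a Fourier multiplier of modulus one, so it is unitary on $L^2(\RR)$. Let $Q_s$ be multiplication by the indicator of $(s/2,\infty)$. A translation shows that $\|\Gamma_s\|=\|Q_sUQ_s\|\le1$. As $s\to-\infty$, $Q_sUQ_s\to U$ strongly, so $\Lambda(s)\to1$.

Let $s<s'$. By compactness there is a unit vector $\phi=Q_{s'}\phi$ with $\|Q_{s'}U\phi\|=\|\Gamma_{s'}\|$. By \eqref{eq:Aibound}, the nonzero function $U\phi$ is entire, so it does not vanish identically on $(s/2,s'/2)$. Hence $\|\Gamma_s\|\ge\|Q_sU\phi\|>\|\Gamma_{s'}\|$.
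\end{proof}

The next lemma is the main step. Airy asymptotics of this kind are known for the Taylor coefficients of powers of a Blaschke factor \cite{SZ, BFZ}, and the passage from a discrete Hankel matrix to $\Gamma_s$ is familiar from the study of random partitions \cite{BOO}. Here $g_\tau$ is not inner, and $h$ is singular at $e^{\pm i\alpha}$. Inequality \eqref{eq:reh} allows us to work on a single circle inside the disc.

\begin{lemma}\label{lem:airy}
Let $s\in\RR$ and $\tau_N(s)=\frac Nv+\frac sv\big(\frac{\beta N}v\big)^{1/3}$. Then
\[
\lim_{N\to\infty}K_N(\tau_N(s))^2=2(1+\lambda)\Lambda(s).
\]
\end{lemma}

\begin{proof}
Write $\log\psi_\tau(|x|)=\log2|x|+d_\tau$, where $d_\tau=-\log(1-e^{-2\tau|x|})\ge0$. The zeros $\pm\alpha$ of $x$ are simple, so $|x(\theta)|\ge c\big||\theta|-\alpha\big|$ on $[-\pi,\pi]$ for some $c>0$. Since $\log(1-e^{-t})$ is integrable on $(0,\infty)$, we get $\int d_\tau\,dm=O(1/\tau)$. The polynomial $1+2\lambda z+z^2$ has both zeros on the circle, and its modulus there is $2|x|$. Therefore, uniformly in the disc,
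\begin{equation}\label{eq:k}
k_\tau(z)=(1+2\lambda z+z^2)^{1/2}\exp O\Big(\frac1{\tau(1-|z|)}\Big),
\end{equation}
where the root is positive on $[0,1]$.

Let $L=(\beta\tau)^{1/3}$ and $\zeta=\xi+i$. Put
\[
G_\tau(\xi)=g_\tau(e^{i\zeta/L})\,e^{-iv\tau\zeta/L}\quad\text{for }|\xi|\le\pi L,
\]
and $G_\tau(\xi)=0$ otherwise. For large $\tau$, \eqref{eq:three} and \eqref{eq:reh} with $\delta=1/L$, $\theta=\xi/L$ give
\[
|G_\tau(\xi)|\le3\exp(1-c_0\xi^2/\beta).
\]
Fix $\xi$ and let $\tau\to\infty$. Since $L/\tau\to0$, \eqref{eq:k} gives $k_\tau(e^{i\zeta/L})\to\sqrt{2+2\lambda}$. By Lemma \ref{lem:h}, $\tau\Phi(\zeta/L)-v\tau\zeta/L\to\zeta^3/3$. By dominated convergence, $G_\tau\to\sqrt{2+2\lambda}\,e^{i\zeta^3/3}$ in $L^1(\RR)$.

Put $\widehat g_\tau(n)=0$ for $n<0$. For every integer $n$, Cauchy's formula on the circle $|z|=e^{-1/L}$ reads
\[
L\,\widehat g_\tau(n)=\frac1{2\pi}\int_\RR G_\tau(\xi)e^{is_n\zeta}d\xi,\qquad s_n=\frac{v\tau-n}L .
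\]
Comparing with \eqref{eq:Ai}, we obtain
\begin{equation}\label{eq:coef}
\big|L\,\widehat g_\tau(n)-\sqrt{2+2\lambda}\,\Ai(s_n)\big|\le\eps_\tau e^{-s_n},
\end{equation}
where $\eps_\tau$ does not depend on $n$ and tends to $0$ as $\tau\to\infty$.

The number $K_N(\tau)$ is the norm of the matrix $(\widehat g_\tau(k-j))_{0\le j,k<N}$. Reversing the order of its columns and adding zero rows and columns, we get the Hankel matrix $(\widehat g_\tau(N-1-j-k))_{j,k\ge0}$. The normalized indicators of the intervals $[j/L,(j+1)/L)$ are orthonormal. So $K_N(\tau)$ is also the norm of the integral operator on $L^2(0,\infty)$ with kernel
\[
(r,t)\mapsto L\,\widehat g_\tau(n),\qquad n=N-1-\lfloor Lr\rfloor-\lfloor Lt\rfloor .
\]
For $\tau=\tau_N(s)$ we have $(v\tau-N)/L\to s$, so $s_n=s+r+t+o(1)$ uniformly in $r,t$. By \eqref{eq:coef} and \eqref{eq:Aibound}, the kernels are bounded by $Ce^{-r-t}$ and converge pointwise to $\sqrt{2+2\lambda}\,\Ai(s+r+t)$. Hence the operators converge to $\sqrt{2+2\lambda}\,\Gamma_s$ in the Hilbert--Schmidt norm, and their norms converge.
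\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(iii),(iv)]
\textbf{Item (iii).} Let $\tau\ge1$, $0<\delta\le\delta_0$ and $r=e^{-\delta}$. The matrix $(\widehat g_\tau(k-j))_{0\le j,k<N}$ equals $\Delta X\Delta^{-1}$, where $\Delta=\operatorname{diag}(1,r,\dots,r^{N-1})$ and $X$ is the corresponding matrix of the function $g_\tau(rz)$. By \eqref{eq:three} and \eqref{eq:reh},
\[
K_N(\tau)\le r^{-N}\max_{|z|=r}|g_\tau(z)|\le3\exp\big(N\delta-\tau(v\delta-\beta\delta^3)\big).
\]
Choose
\[
\delta=\min\Big\{\delta_0,\ \sqrt{\frac v{2\beta}},\ \Big(\frac\eta N\Big)^{1/3}\Big\},\qquad\tau=\frac{N+\eta/\delta}{v-\beta\delta^2}\ge1 .
\]
Then $K_N(\tau)\le3e^{-\eta}$. Since $\|\y_0-P_N\y_0\|_2=\|E^N\y_0\|_2$, we get
\[
J_\tau(\y_0)\le3e^{-\eta}\|\y_0\|_2+3\|E^N\y_0\|_2\le\rho .
\]
Thus
\[
T(\y_0)\le\tau\le\frac Nv+\frac{2\beta N\delta^2}{v^2}+\frac{2\eta}{v\delta}\le\frac Nv+C\big(N^{1/3}\eta^{2/3}+\eta\big).
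\]

\textbf{Item (iv) for $q>1$.} Here $\rho^2/R^2=2(1+\lambda)/q$. Let $s'<\Lambda^{-1}(1/q)<s''$. By Lemmas \ref{lem:Lambda} and \ref{lem:airy},
\[
K_N(\tau_N(s''))<\rho/R<K_N(\tau_N(s'))
\]
for large $N$. By \eqref{eq:K}, $\tau_N(s')<T_N(R)\le\tau_N(s'')$. Since $s'$ and $s''$ can be arbitrarily close to $\Lambda^{-1}(1/q)$, the expansion follows.

\textbf{Item (iv) for $q=1$.} Put $b=1+\lambda\in(0,2)$, so that $\rho^2/R^2=2b$ and $x=b-|1-z|^2/2$ on the circle. The function $\psi_\tau(s)=s+s\coth(\tau s)$ is convex, and $\psi_\tau(b)-\psi_\tau(b-2)\to2b$ as $\tau\to\infty$. Bounding $\psi_\tau$ by its chord over $[b-2,b]$, we get for large $\tau$
\[
\psi_\tau(x)\le\psi_\tau(b)-\frac b4|1-z|^2\le2b+4be^{-2b\tau}-\frac b4|1-z|^2 .
\]
Let $\y=P_N\y$ and $\|\y\|_2=1$. From $\y=P_N\big((1+z+\dots+z^{N-1})(1-z)\y\big)$ we get $\|(1-z)\y\|_2\ge1/N$. Hence
\[
\|g_\tau(E)\y\|_2^2\le\int\psi_\tau(x)|\y|^2dm\le2b+4be^{-2b\tau}-\frac b{4N^2}.
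\]
For $\tau=b^{-1}\log(4N)$ the right hand side is $2b$. So $T_N(R)\le b^{-1}\log(4N)$ for large $N$.

For the lower bound fix an integer $k$ with $2k\ge3+4/b$, and let $N\ge k$. Let
\[
p(z)=(1+z+\dots+z^{\lfloor N/k\rfloor-1})^k,\qquad\y=p/\|p\|_2 .
\]
Then $\y=P_N\y$. We have $\|p\|_2^2\ge p(1)^2/N$ by the Cauchy--Schwarz inequality, and $|p(e^{i\theta})|\le\min\{p(1),(\pi/|\theta|)^k\}$ for $|\theta|\le\pi$. Therefore $|\y|^2\le CN(1+N|\theta|)^{-2k}$, which gives
\[
\int\theta^2|\y|^2dm\le CN^{-2},\qquad\int_{\{x<b/2\}}|\y|^2dm\le CN^{1-2k}.
\]
Let $0<\tau\le b^{-1}\log N$ and $w(s)=1/\psi_\tau(s)=\int_0^\tau e^{-2ts}dt$. For $s\ge b/2$ we have $|w'(s)|\le2/b^2$, so $w(x)\le w(b)+\theta^2/b^2$ wherever $x\ge b/2$. Elsewhere $w(x)\le e^{4\tau}\le N^{4/b}$, because $x>-2$. Testing $P_NM_{g_\tau}$ on $\y/g_\tau$, we obtain
\[
K_N(\tau)^{-2}\le\|\y/g_\tau\|_2^2=\int w(x)|\y|^2dm\le\frac{1-e^{-2b\tau}}{2b}+\frac{C_1}{N^2},
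\]
with $C_1$ depending only on $\lambda$. Fix $C_2>0$ with $e^{2bC_2}>2bC_1$, and for large $N$ take $\tau=b^{-1}\log N-C_2$. Then $K_N(\tau)^2>2b$, so $T_N(R)>\tau$ by \eqref{eq:K}. The theorem is proved.
\end{proof}

\begin{remark}
The term $\eta$ in Theorem \ref{main}(iii) also has the correct order. By \eqref{eq:k}, $K_1(\tau)=g_\tau(0)=(1+o(1))e^{-\tau h(0)}$, where $h(0)=\int u\,dm$. Hence for $|\lambda|<1$
\[
T_1(R)=\frac{\pi\log(R/\rho)}{\sqrt{1-\lambda^2}-\lambda\arccos\lambda}+o(1)\qquad\text{as }R\to\infty .
\]
\end{remark}

\section{Discussion of the results and further questions}\label{sec:disc}

Proposition \ref{prop:cost} answers the optimality question of \cite{AIMR}: the Gramian control is time-optimal when its horizon is $T(\y_0)$. For $\lambda=-1$ no initial period of free motion is needed.

It was observed in \cite{AIMR} that for $-1<\lambda<0$ the finite sections of the Jordan block are stable while the infinite system is not. For controllability the comparison goes the other way. If $0<\lambda<1$, the last equation $\dot y_N=\lambda y_N+f_N$ of a finite section can be steered to zero only when $2\lambda y_N(0)^2<\rho^2$, whereas the infinite system is globally null-controllable.

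Global null-controllability does not even require a decaying solution. Choose $a$ so that $x(\theta)=\exp(-1/(1-\cos\theta))$. This function is smooth and even, so \eqref{eq:A} holds. Every nonzero solution of $\dot\y=A\y$ satisfies $\frac d{dt}\|\y\|_2^2=2\int x|\y|^2dm>0$. Nevertheless \eqref{eq:szego} holds, and every state can be brought to the origin with arbitrarily little energy.

Theorem \ref{general}(iii) concerns the control operators asked about in \cite{AIMR}. Its hypothesis can be checked by the theorem of Korobov and Rabah \cite{KR}: for bounded $A$ and $B$, the system is exactly controllable in some fixed time if and only if $\Ran B+\Ran AB+\dots+\Ran A^jB$ is the whole space for some $j$. By the open mapping theorem, it is then locally null-controllable. For $A=\lambda\id+E$ the condition holds with $j=d-1$ when $B$ is the projection onto the coordinates $d,2d,3d,\dots$. So if only every $d$-th equation is controlled, then $T^B_N(R)=N/v+O(N^{1/3})$ for $|\lambda|<1$ and $q>1$, with the same $v$.

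Several questions remain. Theorem \ref{general}(ii) gives only bounds at the exceptional radii where $v_-<v_+$, and we have computed the second term of the optimal time only for the Jordan block. Our proofs rest on the fact that the Gramian is a Toeplitz operator, which fails in general when $A$ has entries below the diagonal. It would be interesting to find the analogues of \eqref{eq:szego} and of $V$ for general banded Toeplitz matrices, and to decide whether $v$ changes when $\ell^2$ is replaced by $\ell^p$.

\end{document}
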